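# Distributed Adaptive Resource Allocation with Unknown Signed Couplings: a Decentralized Self-Tuning Principle

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks when agents can find workable coupling gains by themselves. Each agent integrates the square of its own error and takes its gain as a fixed function of this integral. Nothing about the gains is communicated. We characterize the functions for which this rule succeeds in every system that suitable constant gains would make $L^2$-stable, and we give explicit ones. As a consequence, one randomized local controller stabilizes, with probability one, every unknown linear plant without unstable decentralized fixed modes. The principle is then applied to resource allocation with strongly convex, possibly nonsmooth costs and local constraints, under an interior feasibility condition. On strongly connected weight-balanced digraphs with positive weights, a logarithmic gain makes the saddle-point dynamics of Yue et al. converge without their graph-dependent convexity conditions. A second design, using privately drawn frequencies, converges when the link weights are unknown constants of arbitrary sign. It requires only that the Laplacian principal minors of order $N-1$ be nonzero, which holds for almost all real weights on any strongly connected digraph with $N$ nodes. Its local state dimension is independent of $N$ in the balanced case. The unbalanced case uses agent labels and a state dimension linear in $N$.**

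***Index Terms*—Resource allocation, signed digraphs, saddle-point dynamics, decentralized adaptive control**

## I. INTRODUCTION

In distributed resource allocation, agents share a fixed amount of resources at minimum total cost while communicating only with their neighbors. Saddle-point dynamics solve this problem on undirected graphs [2]. On digraphs such dynamics can be unstable [3], so the gains are usually chosen from the Laplacian eigenvalues [4], [5], which no agent knows.

Adaptive coupling gains were developed to avoid this knowledge [6], [7]. Yue, Baldi, Cao, Li, and De Schutter [1] brought them to resource allocation. They observed that the optimum is a *generalized equilibrium point* (GEP), that is, an equilibrium for every value of the adapted coupling. Their convergence theorems need graph-dependent convexity conditions, and they left open the relaxation of these conditions and the treatment of local constraints. A fractional variant is given in [8]. A different adaptive algorithm handles unbalanced digraphs and local constraints when the gradients are locally Lipschitz [9].

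Two limitations are common to these designs. First, each relies on a Lyapunov function built to tolerate unequal gains. The existence of good constant gains is not enough for these proofs. Second, each still uses spectral information: positive weights place the nonzero Laplacian eigenvalues in the right half-plane. For signed weights, averaging protocols are available when the weights are known [10], or when each agent stores a history whose length grows with the network [11].

For a *centralized* controller, both limitations were overcome long ago. Following Nussbaum [12], Mårtensson [13] showed that a slow search through the gains, driven by one integral of the whole error, stabilizes any linear plant for which the order of a stabilizing controller is known. Switching versions appear in [14], and logarithmic gain functions in [15]. In a network, however, each agent sees only its own error, so the agents search at different speeds and stop at different places. The decentralized results known to us impose structure on the interconnection [16], [17], start from a known finite family of models [18], or treat unknown scalar control directions [19], [20].

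This paper shows that the searches need no coordination. Its contributions are the following.

1) We give a necessary and sufficient condition on the gain functions for local adaptation to succeed in every system that a given constant gain makes $L^2$-stable. It is the same condition as for centralized adaptation, and explicit smooth functions meet it for all gains at once (Theorem 1, Lemma 7). Increasing functions suffice for high-gain designs with polynomial bounds (Theorem 2).
2) We obtain a decentralized counterpart of Mårtensson's theorem. Every linear plant that can be stabilized by decentralized linear time-invariant controllers with full model knowledge can be stabilized without that knowledge and without communication (Theorem 3).
3) For strongly convex costs with interior feasibility, we settle both questions of [1] mentioned above by changing the gain in its node-based algorithm to a logarithm (Theorem 4).
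4) For the same costs, we solve the allocation problem under unknown constant signed weights whenever the Laplacian principal minors of order $N-1$ are nonzero. Agent labels are needed only in the unbalanced case (Theorem 5).

Section II collects preliminaries, and Section III proves the self-tuning principle. Sections IV and V present the two allocation designs. Examples, discussions, and conclusions follow in Sections VI–VIII.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Matrix Algebra

*Notations:* $|\cdot|$ is the Euclidean or the induced norm, and $\|v\|_t^2=\int_0^t|v|^2$. The vector $\mathbf 1\in\mathbb R^N$ consists of ones, $\iota_j$ is the $j$-th unit vector, and $\Pi=I-\mathbf 1\mathbf 1^T/N$. An $N\times N$ matrix acts on $\mathbb R^{Nn}$ through its Kronecker product with $I_n$.

The letter $C$ denotes constants that depend only on the problem, the network, and the fixed design parameters. Constants $c$ may also depend on the trajectory. Neither depends on $t$ or on the scalar $k$ below. We often use that a function in $L^2(0,\infty)$ with derivative in $L^2(0,\infty)$ tends to zero.

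*Lemma 1:* Let $F$ be Hurwitz on an invariant subspace that contains $v(t)$ for all $t$. If $\dot v=kFv+b$ with $k>0$, then
$$\|v\|_t\le C\big(|v(0)|/\sqrt k+\|b\|_t/k\big).$$

*Proof:* The input $b$ lies in the subspace. Apply Young's convolution inequality to the variation-of-constants formula. ■

The next lemma will supply stabilizing gains for signed couplings. Its proof uses the induction of Fisher and Fuller [21] after a small generic diagonal feedback, a device familiar from decentralized control [22].

*Lemma 2:* Let $M\in\mathbb R^{N\times N}$ have rank $m$ and a nonzero leading principal minor of order $m$. There are real diagonal matrices $P,Q$, with $Q$ invertible, such that
$$F=\begin{pmatrix}-MP&M(P-Q)\\ I&-I\end{pmatrix}\tag{1}$$
is Hurwitz on the invariant subspace $\mathcal W=\operatorname{range}(M)\times\mathbb R^N$.

*Proof:* Write $P=\operatorname{diag}(p_i)$ and $Q=\operatorname{diag}(q_i)$. Let $M_S$ be the principal minor on the index set $S$, with $M_\emptyset=1$. The characteristic polynomial of $F$ is
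$$\det\big(s(s+1)I+M(sP+Q)\big)=\sum_S M_S\,[s(s+1)]^{N-|S|}\prod_{i\in S}(sp_i+q_i).\tag{2}$$
Since $F$ maps into $\mathcal W$, this equals $s^{N-m}$ times the characteristic polynomial of $F|_{\mathcal W}$. For $1\le j\le m$, put
$$\Delta_j(P)=\sum_{S\supseteq\{1,\dots,j\}}M_S\prod_{i\in S,\ i>j}p_i .$$
This polynomial is nonzero, because the coefficient of $p_{j+1}\cdots p_m$ is $M_{\{1,\dots,m\}}$. Choose a small $P$ for which all $\Delta_j(P)\ne0$ and $-(I+MP)$ is Hurwitz.

When $q_i=0$ for $i>j$, the polynomial (2) equals $s^{N-j}H_j(s)$ with $H_j$ monic. The polynomial $H_0=\det(sI+I+MP)$ is Hurwitz, and $H_j(0)=q_1\cdots q_j\Delta_j(P)$ for $j\ge1$.

Suppose that nonzero $q_1,\dots,q_{j-1}$ make $H_{j-1}$ Hurwitz. At $q_j=0$ we have $H_j=sH_{j-1}$. For small $q_j$, all roots but one therefore stay in the open left half-plane. The remaining root is real, and it is negative if $H_j(0)>0$. The sign of $q_j$ can be chosen to achieve this.

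By induction $H_m$ is Hurwitz, and so is $F|_{\mathcal W}$. This persists when $q_{m+1},\dots,q_N$ are given small nonzero values. ■

### B. Algebraic Graph Theory

Consider a digraph on $N\ge2$ nodes. An edge from $j$ to $i$ carries a *real* weight $w_{ij}$, and $w_{ij}=0$ if there is no such edge. The Laplacian is defined by $(\mathcal Ly)_i=\sum_jw_{ij}(y_i-y_j)$. Thus $\mathcal L$ can be any real matrix with $\mathcal L\mathbf 1=0$. It is *balanced* if $\mathbf 1^T\mathcal L=0$.

Let $\tau_j$ be the minor obtained by deleting row and column $j$. By the matrix-tree theorem, $\tau_j$ is the sum, over the directed spanning trees rooted at $j$, of the products of their weights.

*Lemma 3:* The following statements hold.

1) On a strongly connected digraph, all $\tau_j$ are nonzero for all positive weights, and for Lebesgue-almost all real weights.
2) If all $\tau_j\neq0$, then $\ker\mathcal L=\operatorname{span}\mathbf 1$, and $\mathcal L_j=\mathcal L+\iota_j\iota_j^T$ is invertible with $\mathcal L_j\mathbf 1=\iota_j$.
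3) A balanced $\mathcal L$ has all $\tau_j\ne0$ if and only if its rank is $N-1$.

*Proof:* In 1), each $\tau_j$ is a nonzero polynomial in the weights with nonnegative coefficients. In 2), the rank is $N-1$ and $\det\mathcal L_j=\tau_j$. In 3), the adjugate of a balanced $\mathcal L$ of rank $N-1$ is a nonzero multiple of $\mathbf 1\mathbf 1^T$. ■

### C. Problem Statement

Agent $i$ knows a demand $d_i\in\mathbb R^n$ and a cost $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Local constraints are expressed by infinite values of $f_i$. With $D=\operatorname{col}(d_1,\dots,d_N)$, the problem is
$$\min_x\ f(x)=\sum_if_i(x_i)\qquad\text{subject to}\qquad R:=\sum_i(x_i-d_i)=0.\tag{3}$$

*Assumption 1:* Each $f_i$ is proper, lower semicontinuous, and $\mu$-strongly convex for some unknown $\mu>0$. The point $\sum_id_i$ is interior to $\sum_i\operatorname{dom}f_i$.

Let $f_i^*$ be the convex conjugate of $f_i$, and put
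$$\hat x_i(\lambda)=\nabla f_i^*(-\lambda),\qquad \phi(\lambda)=\sum_i\big(f_i^*(-\lambda)+\lambda^Td_i\big).$$
Each $\hat x_i$ is $1/\mu$-Lipschitz, and $\nabla\phi=\sum_i(d_i-\hat x_i)$.

*Lemma 4:* Under Assumption 1, the set $\Lambda^*$ of minimizers of $\phi$ is nonempty and compact. Problem (3) has a unique solution $x^*$, and $x^*=\hat x(\lambda^*)$ for all $\lambda^*\in\Lambda^*$. If $\nabla\phi(\lambda(t))\to0$, then $\operatorname{dist}(\lambda(t),\Lambda^*)\to0$.

*Proof:* For every $x$ we have $\phi(\lambda)\ge\lambda^T\sum_i(d_i-x_i)-f(x)$. Choose $2n$ points of $\operatorname{dom}f$ for which the sum is a small positive or negative multiple of each unit vector. This gives $\phi(\lambda)\ge|\lambda|/C-C$, so $\Lambda^*$ is nonempty and compact.

For $\lambda^*\in\Lambda^*$, the point $\hat x(\lambda^*)$ is feasible and minimizes the Lagrangian. It is therefore optimal, and it is unique by strong convexity. Finally, $\phi(\lambda)\le\phi(0)+\nabla\phi(\lambda)^T\lambda$ shows that $\lambda(t)$ is eventually bounded. Its cluster points lie in $\Lambda^*$. ■

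*Assumption 2:* The constant matrix $\mathcal L$ satisfies $\tau_j\ne0$ for all $j$.

Agent $i$ receives only aggregates such as $(\mathcal Ly)_i$. It knows neither the weights nor their signs.

### D. Primary Analysis

Each agent keeps a price $y_i\in\mathbb R^n$. With an arbitrary step size $\kappa>0$, it follows
$$\dot x_i\in-\kappa\big(\partial f_i(x_i)+y_i\big),\qquad x_i(0)\in\operatorname{dom}\partial f_i.\tag{4}$$
For a differentiable cost on a closed convex set, (4) is the projected gradient flow. The uncertain saddle-point dynamics of [1] combine the unconstrained version of (4) with
$$\dot y=x-D-u-\mathcal Lz,\qquad \dot z=u,\tag{5}$$
where $u=\Upsilon y$ and $\Upsilon$ is an adapted matrix with zero row sums.

*Remark 1:* Conditions (7) and (30) of [1] both imply
$$(x-x')^TM\big(\nabla f(x)-\nabla f(x')\big)\ge0,$$
where $M\succeq0$ and $\ker M=\operatorname{span}\mathbf 1$. Put $x=x'+\mathbf 1\otimes a+\theta b$, divide by $\theta$, and let $\theta\to0$ from both sides. It follows that $\nabla f_i(x_i'+a)-\nabla f_i(x_i')$ is the same for all $i$. It is hence independent of $x_i'$, and so it is linear in $a$. These conditions therefore admit only quadratic costs with one common Hessian.

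The closed loops in Theorems 4 and 5 have the form $\dot\zeta\in-\partial\Phi(\zeta)+G(\zeta)$, with $\Phi$ proper, lower semicontinuous, and convex. If $G$ is Lipschitz, each initial point in $\operatorname{dom}\partial\Phi$ gives a unique global solution, which is locally Lipschitz [23, Chap. III]. Our $G$ is locally Lipschitz. By truncation there is a unique maximal solution on some $[0,T)$, and $T<\infty$ only if that solution is unbounded.

The following lemma contains everything we need about the costs.

*Lemma 5:* Let Assumption 1 hold, and let $(x,y)$ be locally Lipschitz on $[0,T)$ and satisfy (4). Fix $\epsilon>0$ and put $\delta=\dot y-\epsilon\mathbf 1\otimes R$. For all $t<T$,
$$\|\dot x\|_t\le c+\|\delta\|_t/\mu,\qquad \|R\|_t\le c+C\big(\|\delta\|_t+\|\Pi y\|_t\big),\tag{6}$$
where $c,C$ may depend on $\epsilon$. If $T=\infty$ and $\delta,\Pi y\in L^2$, then
$$x\to x^*,\qquad \Pi y\to0,\qquad \operatorname{dist}(y_i,\Lambda^*)\to0\ \text{ for all } i.\tag{7}$$

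*Proof:* Let $x^\theta(t)=(x(t+\theta)-x(t))/\theta$, and define $y^\theta$ likewise. Strong monotonicity of $\partial f$ gives
$$\frac1{2\kappa}\frac d{dt}|x^\theta|^2\le-\mu|x^\theta|^2-(x^\theta)^Ty^\theta .$$
Integrate, discard the terminal term, and let $\theta\downarrow0$. Dominated convergence yields $\mu\|\dot x\|_t^2\le c-\int_0^t\dot x^T\dot y$. Since $\dot x^T(\mathbf 1\otimes R)=\frac12\frac d{dt}|R|^2$,
$$\mu\|\dot x\|_t^2\le c+\tfrac\epsilon2|R(0)|^2+\|\dot x\|_t\|\delta\|_t .$$
This proves the first bound.

Let bars denote averages over the agents. By (4), $x_i=\hat x_i(y_i+\dot x_i/\kappa)$ almost everywhere. Hence
$$|x-\hat x(\bar y)|\le\big(|\dot x|/\kappa+|\Pi y|\big)/\mu.\tag{8}$$
The signal $b=R+\nabla\phi(\bar y)=\sum_i(x_i-\hat x_i(\bar y))$ is bounded by $\sqrt N$ times the right side of (8). Also, $\dot{\bar y}=-\epsilon\nabla\phi(\bar y)+\epsilon b+\bar\delta$. Integrating $\frac d{dt}\phi(\bar y)$ gives
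$$\epsilon\|\nabla\phi(\bar y)\|_t^2\le\phi(\bar y(0))-\min\phi+\|\nabla\phi(\bar y)\|_t\,\|\epsilon b+\bar\delta\|_t .$$
The second bound follows from $R=b-\nabla\phi(\bar y)$.

If $\delta,\Pi y\in L^2$, then $\dot x,R,\dot y\in L^2$. The signals $\Pi y$, $\nabla\phi(\bar y)$, and $x-\hat x(\bar y)$ are then in $L^2$ together with their derivatives, so they tend to zero. Lemma 4 gives (7). ■

## III. A DECENTRALIZED SELF-TUNING PRINCIPLE

Consider any system with $N$ channels. Channel $i$ has an input vector $u_i$ and an error vector $e_i$, both locally square integrable on $[0,T)$. The system may be nonlinear, time-varying, or infinite-dimensional. Agent $i$ applies
$$u_i=g_i(\alpha_i)e_i,\qquad \dot\alpha_i=\rho_i|e_i|^2,\qquad \alpha_i(0)\ge1,\quad \rho_i>0,\tag{9}$$
where $g_i$ is a locally bounded Borel matrix function on $[1,\infty)$. We call $\alpha_i$ the *counter*. The counters are bounded if and only if $e\in L^2(0,T)$.

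*Definition 1:* A constant gain $K=\operatorname{diag}(K_1,\dots,K_N)$ is *admissible* for the system if, along each of its trajectories, there are constants $c,\gamma\geq 0$ such that
$$\|e\|_t^2\le c+\gamma\|u-Ke\|_t^2\qquad\text{for all }t<T.\tag{10}$$

For example, $K$ is admissible if the feedback $u=Ke+w$ has finite $L^2$ gain from $w$ to $e$. The agents do not know $K$. Define
$$J_K(a)=\sum_i\int_1^a|g_i(s)-K_i|^2\,ds,$$
and put $\alpha_0=\max_i\alpha_i(0)$, $\bar\rho=\max_i\rho_i$, and $\underline\rho=\min_i\rho_i$.

*Lemma 6:* Let a trajectory satisfy (9) and (10). If some counter reaches a value $a>\alpha_0$, then
$$a\le\alpha_0+\bar\rho\,c+(\bar\rho/\underline\rho)\,\gamma J_K(a).\tag{11}$$

*Proof:* Let $t$ be the first time at which a counter equals $a$. Then $\|e\|_t^2\ge(a-\alpha_0)/\bar\rho$. All counters are at most $a$ on $[0,t]$. Changing the integration variable separately in each channel gives
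$$\|u-Ke\|_t^2\le\sum_i\frac1{\rho_i}\int_{\alpha_i(0)}^{\alpha_i(t)}|g_i(s)-K_i|^2ds\le\frac{J_K(a)}{\underline\rho}.$$
Substitute both estimates into (10). ■

*Remark 2:* An agent whose counter lags may hold a very bad gain, possibly forever. But its counter lags only because its error has little energy. The difference between its gain and $K_i$ multiplies that same error, so it acts as a small disturbance on the correctly tuned system. The agents therefore never need to hold good gains at the same time. The proof also applies unchanged to Hilbert-space-valued signals.

*Theorem 1:* Fix $K$ and $g_1,\dots,g_N$. The following are equivalent.

1) $\liminf_{a\to\infty}J_K(a)/a=0$.
2) In every system for which $K$ is admissible, every trajectory under (9) has bounded counters, for all rates and initial values.

*Proof:* If 1) holds, some $a>\alpha_0$ violates (11). No counter reaches this value.

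If 1) fails, there are $\theta,b>0$ with $J_K(1+t)\ge\theta t-b$ for all $t\ge0$. Let $q$ be the largest dimension of an $e_i$. Let $\nu_i(s)$ be the unit vector that selects the first column of largest norm of $g_i(s)-K_i$. Put $\gamma=Nq/\theta$ and $c=1+Nb/\theta$.

Consider the causal system that emits $e_i(t)=\nu_i(1+t)$ until equality first occurs in (10), and emits zero afterwards. It satisfies (10) for every input. Apply (9) with $\rho_i=\alpha_i(0)=1$. As long as the system emits, $\alpha_i=1+t$ and
$$c+\gamma\|u-Ke\|_t^2\ge c+\gamma J_K(1+t)/q\ge1+Nt>\|e\|_t^2 .$$
It therefore never stops, and the counters are unbounded. ■

A centralized controller with one counter is the case $N=1$, $g=\operatorname{diag}(g_i)$. It leads to the same condition 1). We now meet this condition for all $K$ at once.

*Lemma 7 (Universal gains):* Let every entry of every $g_i$ have the form
$$g_\omega(s)=\frac{\sin\omega\sigma}{1+\cos\omega\sigma+1/\sigma},\qquad \sigma=1+\ln(1+\ln s),\tag{12}$$
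with its own frequency $\omega>0$. If all these frequencies are rationally independent, then condition 1) of Theorem 1 holds for every $K$. It also holds for the functions $g_i(\lfloor s\rfloor)$.

*Proof:* Consider one entry. We have $|dg_\omega/d\sigma|\le C\sigma^2$ and $s\,d\sigma/ds=e^{1-\sigma}$, so $sg_\omega'(s)\to0$. Given $\theta>0$, there is thus an $s_0$ such that $|g_\omega(s)-g_\omega(a)|\le\theta\ln(a/s)$ for $s_0\le s\le a$. Since
$$\int_0^a\ln^2(a/s)\,ds=2a,\tag{13}$$
we obtain $a^{-1}\int_1^a|g_\omega(s)-k|^2ds\to0$ along any sequence $a\to\infty$ on which $g_\omega(a)\to k$.

By Kronecker's theorem, there is a sequence $\sigma\to\infty$ on which $\omega\sigma\to2\arctan k$ modulo $2\pi$, simultaneously for every entry $k$ of $K_1,\dots,K_N$ and its frequency. On this sequence $g_\omega\to k$, which proves 1). The last claim follows from $g_\omega(s)-g_\omega(\lfloor s\rfloor)\to0$. ■

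The frequencies are rationally independent with probability one if each agent draws its own independently and uniformly from $[1,2]$.

When every sufficiently large common gain works, no oscillation is needed.

*Theorem 2:* Let $u_i$ and $e_i$ have equal dimension. Suppose that along each trajectory, for some $\nu\ge0$ and all sufficiently large $k$,
$$\|e\|_t^2\le ck^\nu+\gamma(k)\|u-ke\|_t^2\qquad\text{for all }t<T.\tag{14}$$
The counters in (9) are bounded in each of the following cases:

1) $\gamma(k)\to0$, and $g_i(s)=\ln s$ for all $i$, or $g_i(s)=\ln\lfloor s\rfloor$ for all $i$;
2) $\gamma(k)\le ck^\nu$, and $g_i(s)=\ln(1+\ln s)$ for all $i$.

*Proof:* We use Lemma 6 with $K=kI$, where $k$ depends on $a$.

In case 1), take $k=\ln a$. Since $\lfloor s\rfloor\ge s/2$, both choices give $J_K(a)\le N\int_0^a\ln^2(2a/s)\,ds\le4Na$.

In case 2), take $k=\ln(1+\ln a)$. On $[\sqrt a,a]$ we have $g_i'(s)\le2e^{-k}/s$. Splitting the integral at $\sqrt a$ and using (13) gives $J_K(a)\le N(k^2\sqrt a+8ae^{-2k})$.

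In both cases the right side of (11) is $o(a)$. Hence large values of $a$ are never reached. ■

Consider now the linear plant
$$\dot\zeta=A\zeta+\sum_iB_iu_i,\qquad e_i=C_i\zeta,\tag{15}$$
whose matrices and state dimension are unknown. Its *fixed modes* are the eigenvalues common to $A+\sum_iB_iK_iC_i$ for all real $K_i$. Wang and Davison [24] proved that (15) can be stabilized by decentralized linear time-invariant dynamic controllers if and only if all fixed modes have negative real parts.

*Theorem 3:* The following statements hold for (15), from every initial plant state.

1) If some $A+\sum_iB_iK_iC_i$ is Hurwitz, then (9) with the universal gains of Lemma 7 gives $\zeta\to0$ and convergent gains.
2) If $A+k\sum_iB_iC_i$ is Hurwitz for all large $k$, the same holds with $g_i(s)=\ln(1+\ln s)$.
3) There is a randomized local switching controller, depending only on the dimensions of $u_i$ and $e_i$, with the following property. With probability one, for every plant whose fixed modes have negative real parts, all agents stop switching in finite time, and the plant and controller states tend to zero exponentially.

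*Proof:* 1) Write $\dot\zeta=(A+BKC)\zeta+Bw$, where $w=u-Ke$. By Lemma 1, $K$ is admissible. Theorem 1 and Lemma 7 bound the counters, so the gains converge and $w\in L^2(0,T)$. Then $\zeta,\dot\zeta\in L^2(0,T)$. This gives $T=\infty$ and $\zeta\to0$.

2) Let $S(k)\succ0$ solve the Lyapunov equation for $A+kBC$ with right side $-I$. By Cramer's rule, $S(k)$ is rational in $k$. With $w=u-ke$,
$$\tfrac d{dt}\,\zeta^TS(k)\zeta\le-\tfrac12|\zeta|^2+2|S(k)B|^2|w|^2 .$$
Thus (14) holds with polynomial $\gamma$. Apply Theorem 2 and finish as in 1).

3) Give agent $i$ a controller state $\eta_i\in\ell^2$ with $\eta_i(0)=0$. Regard $(e_i,\eta_i)$ as its error and $(u_i,\dot\eta_i)$ as its input. A controller of finite order with rational coefficients defines a bounded gain between these signals: it uses the first coordinates of $\eta_i$, and each remaining coordinate decays at unit rate. There are countably many such gains.

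Each agent draws $G_{i1},G_{i2},\dots$ independently from a distribution that gives positive mass to each of these gains. For $(\ell!)^3\le s<((\ell+1)!)^3$, it sets $g_i(s)=G_{i\ell}$ if $|G_{i\ell}|\le\ell$, and $g_i(s)=0$ otherwise. The counters are nondecreasing, so the solution of (9) is obtained by concatenating linear flows. Only finitely many coordinates of $\eta_i$ are nonzero at any time.

With probability one, every $N$-tuple of these gains equals $(G_{1\ell},\dots,G_{N\ell})$ for infinitely many $\ell$. By [24] and the openness of stability, some tuple $K$ is exponentially stabilizing, and hence admissible. If this tuple occurs at a large level $\ell$, then for $a=((\ell+1)!)^3$,
$$J_K(a)/a\le N(\ell+|K|)^2/(\ell+1)^3 .$$
The right side tends to zero. By Lemma 6 the counters are bounded, so there are finitely many switches. As in 1), the whole state is in $L^2$. After the last switch it solves a finite-dimensional linear time-invariant equation, and every $L^2$ solution of such an equation decays exponentially. ■

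## IV. DISTRIBUTED ADAPTIVE RESOURCE ALLOCATION: LOGARITHM-BASED DESIGN

Let $\xi=\mathcal Ly$. Close the dynamics (4)–(5) with
$$u_i=(\ln\alpha_i)\,\xi_i,\qquad \dot\alpha_i=\rho_i|\xi_i|^2,\qquad \alpha_i(0)\ge1.\tag{16}$$
The states, messages, and counter law are those of the node-based algorithm in [1]. Only the gain $\alpha_i+\dot\alpha_i$ used there is replaced.

*Theorem 4:* Let Assumption 1 hold. Let $\mathcal L$ be balanced and $-\mathcal L$ be Hurwitz on $\mathbf 1^\perp$, as is the case for every strongly connected balanced digraph with positive weights. For all $\kappa,\rho_i>0$ and all initial states allowed by (4) and (16), the solution of (4), (5), (16) is global and satisfies (7). The gains converge to finite limits, and $\mathcal Lz\to x^*-D$.

*Proof:* We verify (14) with $e=\xi$. Put $q=\Pi(x-D)-\mathcal Lz$. Then
$$\dot y=\tfrac1N\mathbf 1\otimes R+\delta,\qquad \delta=q-u .$$
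For $k\ge1$, define $w=u-k\xi$ and $p=q-k\xi$, so that $\delta=p-w$. Both $p$ and $q$ have zero sum over the agents. Using $\dot\xi=\mathcal L\delta$, we find
$$\dot q=-\mathcal Lq+\Pi\dot x+\mathcal L\delta,\qquad \dot p=-k\mathcal Lp+k\mathcal Lw+\dot q.\tag{17}$$

Lemma 1 and the first bound in (6) give
$$\|q\|_t+\|\dot q\|_t\le c+C\|\delta\|_t.\tag{18}$$
Since $|p(0)|\le ck$, Lemma 1 applied to the second equation of (17) gives
$$\|p\|_t\le c\sqrt k+C\|w\|_t+(C/k)\|\delta\|_t .$$
Now use $\|\delta\|_t\le\|p\|_t+\|w\|_t$. There is a $k_0$ such that, for $k\ge k_0$,
$$\|\delta\|_t\le c\sqrt k+C\|w\|_t.\tag{19}$$

Because $k\xi=q-\delta-w$, the bounds (18) and (19) imply
$$\|\xi\|_t^2\le c+Ck^{-2}\|u-k\xi\|_t^2\qquad(k\ge k_0).$$
By Theorem 2, the counters are bounded. Hence the gains converge and $\xi,u\in L^2(0,T)$.

Taking $k=k_0$ in (19) shows that $\delta\in L^2(0,T)$. Also $|\Pi y|\le C|\xi|$. By (6), $\dot x,\dot y,\dot z\in L^2(0,T)$, so $T=\infty$. Lemma 5 gives (7). Finally, (18) gives $q\to0$, and thus $\mathcal Lz\to x^*-D$. ■

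*Remark 3:* The proof analyzes only constant, identical gains. No Lyapunov function for unequal gains is needed, which is why the restriction in Remark 1 disappears.

## V. DISTRIBUTED ADAPTIVE RESOURCE ALLOCATION: SEARCH-BASED DESIGN

We now drop all information on the location of the eigenvalues. Agent $i$ keeps $y_i,v_i\in\mathbb R^n$ and two further states $z_i,h_i$. It runs (4) together with
$$\frac d{dt}\operatorname{col}(y_i,z_i,v_i,h_i)=u_i=\big(g_i(\alpha_i)\otimes I_n\big)e_i,\qquad \dot\alpha_i=\rho_i|e_i|^2.\tag{20}$$
Here $g_i$ is a matrix of universal gains as in Lemma 7, and $\alpha_i(0)\ge1$. With $\xi=\mathcal Ly$, the local error is defined in one of two ways.

*Balanced version.* Take $z_i,h_i\in\mathbb R^n$ and
$$r=x-D-\mathcal Lz,\qquad e_i=\operatorname{col}(\xi_i,r_i,v_i,h_i).\tag{21}$$
Each agent has $5n+1$ states and transmits only $y_i$ and $z_i$. It needs neither a label nor the value of $N$.

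*General version.* The agents are labeled $1,\dots,N$ and know $N$. The states $z_i$ and $h_i$ consist of $N$ blocks $z_i^j,h_i^j\in\mathbb R^n$. Put
$$r^j=\iota_j\otimes(x_j-d_j)-\mathcal L_jz^j,\qquad e_i=\operatorname{col}\Big(\xi_i,\ r_i^1,\dots,r_i^N,\ v_i,\ h_i,\ \sum_jz_i^j\Big).\tag{22}$$
Agent $i$ can compute $e_i$ from its own variables and the aggregates $(\mathcal Ly)_i$ and $(\mathcal Lz^j)_i$.

In both versions the zeros of $e$ do not depend on the gains. This is the GEP idea of [1], and it lets the gains be searched without moving the target.

*Theorem 5:* Let Assumptions 1 and 2 hold, and let the frequencies be rationally independent. Use the general version, or the balanced version if $\mathcal L$ is balanced. For all $\kappa,\rho_i>0$ and all initial states with $x(0)\in\operatorname{dom}\partial f$ and $\alpha_i(0)\geq1$, the solution of (4), (20) is global and satisfies (7). Moreover, $e\to0$, and the counters and gains converge to finite limits.

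Conversely, if the balanced version gives $x\to x^*$ with bounded counters for all instances satisfying Assumption 1, then $\mathcal L$ is balanced and satisfies Assumption 2.

*Proof:* We construct an admissible constant gain $K$, which is used only in the analysis. Throughout, $w=u-Ke$. Let $P,Q,F,\mathcal W$ be given by Lemma 2 for $M=\mathcal L$. Every gain below is diagonal across the agents.

*Step 1: estimating the mismatch.* We define the $z$- and $h$-rows of $K$, a signal $\theta$, and a signal $\hat R$ whose $i$-th block is a linear function of $e_i$. They will satisfy
$$\|\theta\|_t\le c+C\big(\|\dot x\|_t+\|w\|_t\big),\tag{23}$$
$$|\hat R-\mathbf 1\otimes R|\le C|\theta|,\qquad |(r,h,\hat R)|\le C\big(|\theta|+|R|\big).\tag{24}$$

In the balanced version, let these rows be $P(r-h)+Qh$ and $r-h$. Then
$$\tfrac d{dt}(r,h)=F(r,h)+(\dot x,0)+(-\mathcal Lw^z,w^h),$$
where superscripts select the corresponding rows of $w$.

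Put $b=Q^{-1}\mathbf 1$. Then $F(b,b)=0$, so $(b,b)\notin\mathcal W$. Since $\operatorname{range}\mathcal L=\mathbf 1^\perp$, this means $\beta:=\mathbf 1^Tb\ne0$. Because $\sum_ir_i=R$, the signal
$$\theta=(r,h)-\beta^{-1}(b,b)\otimes R$$
lies in $\mathcal W\otimes\mathbb R^n$. It satisfies $|\dot\theta-F\theta|\le C(|\dot x|+|w|)$, and Lemma 1 gives (23). The choice $\hat R=\beta Qh$ gives (24).

In the general version, apply Lemma 2 to each invertible matrix $\mathcal L_j$ to obtain $P_j,Q_j$. Let the rows for $z^j$ and $h^j$ be $P_j(r^j-h^j)+Q_jh^j$ and $r^j-h^j$. Each pair $(r^j,h^j)$ then obeys a Hurwitz linear system driven by $\dot x$ and $w$. Thus (23) holds for $\theta=(r,h)$. By Lemma 3,
$$z^j=\mathbf 1\otimes(x_j-d_j)-\mathcal L_j^{-1}r^j .$$
Hence $\hat R=\sum_jz^j$ satisfies (24).

*Step 2: updating the prices.* For $\epsilon\in(0,1]$, let the $y$- and $v$-rows of $K$ be
$$-P(\xi-v)-Qv+\epsilon\hat R\qquad\text{and}\qquad \xi-v .$$
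The signal $\psi=(\xi,v)$ lies in $\mathcal W\otimes\mathbb R^n$. Since $\mathcal L\mathbf 1=0$,
$$\dot\psi=F\psi+\big(\epsilon\mathcal L(\hat R-\mathbf 1\otimes R)+\mathcal Lw^y,\ w^v\big).$$
Lemma 1 and (24) give
$$\|\psi\|_t\le c+C\big(\epsilon\|\theta\|_t+\|w\|_t\big).\tag{25}$$

The signal $\delta=\dot y-\epsilon\mathbf 1\otimes R$ satisfies $|\delta|\le C(|\psi|+\epsilon|\theta|+|w|)$. Combining this with (23) and (25) yields
$$\|\delta\|_t\le c+C_1\epsilon\|\dot x\|_t+C\|w\|_t,\tag{26}$$
where $C_1>0$ does not depend on $\epsilon$.

*Step 3: closing the loop.* Fix $\epsilon\le\mu/(2C_1)$. The first bound in (6) and (26) give $\|\delta\|_t\le c+C\|w\|_t$. A bound of the same form follows successively:

- for $\dot x$, by (6);
- for $\theta$ and $\psi$, by (23) and (25);
- for $\Pi y$, since $|\Pi y|\le C|\xi|$;
- for $R$, by (6);
- for $e$, by (24).

Thus $K$ is admissible. Its blocks have the form $K_i\otimes I_n$, so Theorem 1 and Lemma 7 bound the counters. The counters and gains therefore converge, and $e,u,w\in L^2(0,T)$.

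The bounds above now place $\dot x,\delta,\Pi y$ in $L^2(0,T)$. Hence $T=\infty$, and Lemma 5 gives (7). Since $\dot e$ is linear in $(\dot x,u)$, we have $\dot e\in L^2$ and $e\to0$.

*Converse.* Take $f_i(x_i)=|x_i|^2/2$, for which $x^*-D=-\Pi D$. Bounded counters give $r\in L^2$. With $x\to x^*$, this forces $\Pi D$ into the range of $\mathcal L$. As $D$ is arbitrary, that range contains $\mathbf 1^\perp$. Since $\mathcal L\mathbf 1=0$, it equals $\mathbf 1^\perp$. Lemma 3 completes the proof. ■

For quadratic costs, rounding the counters gives a stronger conclusion.

*Corollary 1:* Let $f_i(x_i)=x_i^T\Theta_ix_i+\varphi_i^Tx_i$ with arbitrary $\Theta_i\succ0$. Under the hypotheses of Theorem 4 or Theorem 5, evaluate the gains at $\lfloor\alpha_i\rfloor$ instead of $\alpha_i$. Then the gains are constant after a finite time, and all states converge exponentially, with $x\to x^*$.

*Proof:* Solutions are obtained by concatenation. Theorem 2 and Lemma 7 cover the rounded gains, so the preceding proofs apply. A bounded nondecreasing counter has an eventually constant integer part.

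From then on, the states other than the counters solve an affine time-invariant equation. Their derivative solves the associated linear equation and lies in $L^2$, so it decays exponentially. These states therefore converge exponentially, and so do the counters. ■

## VI. EXAMPLES

The following two examples are analytical.

*Example 1 (Power laws fail in Theorem 2):* Fix $p>0$, and put $b_1=(1,2^{1+2p})^T$ and $b_2=(1,2)^T$. Define $M$ by $Mb_1=-b_2$ and $Mb_2=b_1+2b_2$. Both eigenvalues of $M$ equal one. By Lemma 1, the system $\dot e=-Mu$ satisfies (14) with $\gamma(k)=C/k^2$, so logarithmic gains stabilize it.

Now use $u_i=\alpha_i^pe_i$ and $\dot\alpha_i=e_i^2$. This closed loop has the solution $e=\eta b_2$, $\alpha=a(1,4)^T$, where
$$\dot\eta=a^p\eta,\qquad \dot a=\eta^2,\qquad \eta(0)=a(0)=1 .$$
The solution diverges. Thus no positive power of the counter, including the customary first power, can replace the logarithm in Theorem 2.

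*Example 2 (Scalar node gains do not suffice):* Let
$$\mathcal L=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
This matrix is balanced, and all $\tau_j=1$. For every diagonal $\mathcal A$, the trace of $\mathcal A\mathcal L$ is zero. No constant node gains, of any signs, therefore bring $\dot y=-\mathcal A\mathcal Ly$ to consensus from all initial states. Theorem 5 nevertheless applies, with $5n+1$ states per agent.

## VII. DISCUSSIONS

[**On the choice between the two designs**] For a balanced network with positive weights, (16) is the natural choice. It is deterministic and identical for all agents, and its gains are monotone. The search-based design covers unknown signs and unbalanced weights, at the price of more states and private frequencies.

[**On the cost of universality**] Theorems 3 and 5 establish what is achievable without model knowledge. Like the centralized result [13], they give no useful bound on the transient. The functions (12) move very slowly, and the error may become very large before the search ends. Corollary 1 gives no uniform rate. We also do not claim that the limiting gains would stabilize the system from other initial states.

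[**On the remaining open problems**] Persistent measurement noise makes the counters drift, as it does in [1]. For nonquadratic costs, we have not shown that the common component of $z$ in (5) or (21) stays bounded, although it influences no other variable. Costs that are convex but not strongly convex are not covered. It would also be useful to know the smallest transient compatible with Assumption 2.

## VIII. CONCLUSIONS

If some constant decentralized gain gives finite $L^2$ gain, purely local adaptation with suitable slowly changing gain functions makes the errors square integrable. This principle yields decentralized adaptive stabilization of all linear plants without unstable fixed modes. For strongly convex resource allocation with interior feasibility, it removes the graph-dependent convexity conditions of [1] and admits local constraints. It also gives convergence under unknown signed weights whenever the Laplacian principal minors of order $N-1$ are nonzero.
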